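\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath,a4wide,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Es}{\mathcal{E}_*}
\newcommand{\El}{\mathcal{E}_2}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On the Discrepancy of Jittered Sampling with Unequal Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the point sets $\mathcal{P}_\Omega$ obtained by cutting $[0,1]^d$ into $N$ cells, possibly of different volumes, and choosing one independent uniform point in each cell. Classical jittered sampling uses congruent cubes and has expected star discrepancy of order $(\log N)^{1/2}N^{-1/2-1/(2d)}$. We prove that unequal cells change the exponent: for fixed $d\geq 2$ and large $N$, the infimum over all partitions into $N$ axis-parallel boxes satisfies
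$$ \inf_\Omega \EE D_N^*(\mathcal{P}_\Omega) \sim \left(\frac{\sqrt{\log N}}{N}\right)^{\frac{2d}{3d-1}}$$
up to constants depending on $d$, and this order is attained by cubes. We also find the optimal order for the $\mathcal{L}_2$-discrepancy, and under any prescribed lower bound on the volumes of the boxes. General convex cells give the same exponent as boxes for $d=2,3$ and a better one for every $d\geq5$. As $d\to\infty$, the exponent tends to $1/2$ for jittered sampling, to $2/3$ for the best boxes and to $1$ for the best convex cells.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction.} The discrepancy function of a set $\mathcal{P}$ of $N$ points in $[0,1]^d$ is
$$ x\mapsto \frac{\#(\mathcal{P}\cap[0,x])}{N}-|[0,x]|.$$
Its supremum norm is the star discrepancy $D_N^*(\mathcal{P})$ and its $L^2$-norm is denoted by $\mathcal{L}_2(\mathcal{P})$. By a \emph{partition} $\Omega$ we mean $N$ closed convex sets $\Omega_1,\dots,\Omega_N$, the \emph{cells}, whose interiors are nonempty and disjoint and whose union is $[0,1]^d$. We choose $X_i$ uniformly in $\Omega_i$, independently, and write
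$$ \mathcal{P}_\Omega=\{X_1,\dots,X_N\},\qquad \Es(\Omega)=\EE D_N^*(\mathcal{P}_\Omega),\qquad \El(\Omega)=\left(\EE\,\mathcal{L}_2(\mathcal{P}_\Omega)^2\right)^{\frac12}.$$
Boxes and cubes are always axis-parallel. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide positive constants depending only on $d\geq2$, and $N$ is sufficiently large depending on $d$.

The partition into $N=m^d$ congruent cubes is known as \emph{jittered sampling}. By results of Beck \cite{beck87}, Pausinger \& Steinerberger \cite{ps} and Doerr \cite{doerr}, it satisfies
$$ \Es(\Omega)\sim \frac{(\log N)^{\frac12}}{N^{\frac12+\frac1{2d}}}.$$
Pausinger \& Steinerberger \cite[Section 1.5]{ps} asked for the partition with the smallest expected star discrepancy. They suggested that it might pay to use cubes of slightly different sizes, accepting a small systematic error in exchange for smaller fluctuations.

\subsection{Main result.} We show that such an exchange gains a power of $N$, and we determine how much can be gained with boxes.

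\begin{thm}\label{main}
Let $d\geq2$ and let $N$ be sufficiently large depending on $d$. With both infima taken over all partitions of $[0,1]^d$ into $N$ boxes,
$$ \inf_\Omega\Es(\Omega)\sim\left(\frac{\sqrt{\log N}}{N}\right)^{\frac{2d}{3d-1}}\qquad\mbox{and}\qquad \inf_\Omega\El(\Omega)\sim N^{-\frac{2d}{3d-1}}.$$
Both orders are attained by partitions into cubes.
\end{thm}

In the plane, the exponent improves from $3/4$ to $4/5$. It exceeds $2/3$ in every dimension, whereas that of jittered sampling approaches the Monte Carlo value $1/2$. The discrepancy $D_N$ with respect to all boxes lies between $D_N^*$ and $2^dD_N^*$, so the first statement holds for it as well.

The gain requires cells of very different sizes. The next result describes the whole transition from equal volumes, $\theta=1$, to unrestricted volumes, $\theta=0$.

\begin{thm}\label{trade}
Let $d\geq2$, let $N$ be sufficiently large depending on $d$ and let $0\leq\theta\leq1$. With both infima taken over all partitions into $N$ boxes of volume at least $\theta/N$, we have, uniformly in $\theta$,
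$$ \inf_\Omega\Es(\Omega)\sim \frac{\theta^{\frac1{2d}}(\log N)^{\frac12}}{N^{\frac12+\frac1{2d}}}+\left(\frac{\sqrt{\log N}}{N}\right)^{\frac{2d}{3d-1}}\qquad\mbox{and}\qquad \inf_\Omega\El(\Omega)\sim \frac{\theta^{\frac1{2d}}}{N^{\frac12+\frac1{2d}}}+N^{-\frac{2d}{3d-1}}.$$
\end{thm}

\subsection{Relationship with prior results.} Unequal volumes were known to help for very small $N$. For the $\mathcal{L}_2$-discrepancy in the square, this was found by Pausinger, Rachh \& Steinerberger \cite{prs} for $N=2$ and by Kiderlen \& Pausinger \cite{kp1} for $N\leq4$. The latter asked what can be gained asymptotically from partitions that are not equivolume \cite[Section 2.5]{kp1}. Cl\'ement, Kirk \& Pausinger \cite{ckp} optimized such partitions numerically. Kiderlen \& Pausinger \cite{kp2} proved that jittered sampling is not an exact minimizer of $\El$, and a preprint of Xu \cite{xu} considers a family of partitions with unequal volumes for the star discrepancy. None of the bounds in these papers goes beyond the exponent $1/2+1/(2d)$.

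Some condition on the shape of the cells is needed to obtain a question about random points at all, since arbitrary measurable cells can imitate any deterministic point set (see Section 6). Convex partitions are one of the classes singled out in \cite{kp1}.

\subsection{Convex cells.} It is natural to expect that general convex cells behave like boxes. This is correct in dimensions two and three, and false from dimension five on.

\begin{thm}\label{convex}
Let $N$ be sufficiently large depending on $d$ and take the infima over all partitions of $[0,1]^d$ into $N$ convex cells.
\begin{enumerate}
\item If $d=2$, then $\inf_\Omega\Es(\Omega)\sim(\log N)^{2/5}N^{-4/5}$ and $\inf_\Omega\El(\Omega)\sim N^{-4/5}$.
\item If $d\geq3$ and $L=\lceil\log_2(d+1)\rceil$, then
$$ N^{-\frac{d}{d+1}}\lesssim\inf_\Omega\El(\Omega)\lesssim\inf_\Omega\Es(\Omega)\lesssim(\log N)^{d-1}N^{-\frac{2d}{2d+L}}.$$
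\end{enumerate}
\end{thm}

For $d=3$ the lower bound is $N^{-3/4}$. It matches Theorem \ref{main} up to a constant for $\El$ and up to $(\log N)^{3/8}$ for $\Es$. For $d\geq5$ we have $L<d-1$, so convex cells beat all boxes by a power of $N$. Their exponent is $1-O(d^{-1}\log d)$, although in no dimension does it reach the value $1$ of deterministic constructions. For $d\geq4$ our two exponents differ, and we do not determine the optimal one.

\subsection{Open questions.} The construction for Theorem \ref{convex} cuts the cube into $\lesssim k^L$ convex sets whose vertices are $O(1/k)$-dense. Our lower bound shows only that $\gtrsim k^2$ sets are needed.

\begin{quote}
\textbf{Question.} Is $2d/(2d+L)$ the optimal exponent for convex cells for all $d\geq3$?
\end{quote}

The first open case is $d=4$, which is also the only dimension in which we do not know whether convex cells have a better exponent than boxes. We have not tracked the dependence of the constants on $d$, and our results say nothing about the inverse of the star discrepancy.

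\subsection{Organization of the paper.} Section 2 explains the exponent in the plane. Section 3 collects tools. The upper and lower bounds of Theorems \ref{main} and \ref{trade} are proved in Sections 4 and 5. Section 6 contains remarks, and Section 7 proves Theorem \ref{convex}.

\section{The argument in two dimensions}

We first prove that $\Es(\Omega)\gtrsim N^{-4/5}$ for every partition of the square into rectangles. Two elementary facts will be used here and later. The first is $D_N^*\geq1/(2N)$. The second concerns a centered sum $Z$ of independent indicator variables with variance $V\geq1$. It has $\EE Z^4\leq3V^2+V\leq4V^2$, so H\"older's inequality gives
\begin{equation}\label{first}
\EE|Z|\geq\tfrac12\sqrt V.
\end{equation}

\begin{proof}
Put $\varepsilon=\Es(\Omega)$. Each rectangle almost surely contains exactly one point, and hence $|\Omega_i|\leq1/N+4\varepsilon\leq6\varepsilon$. The widths $w_i$ and heights $h_i$ therefore satisfy
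$$ \sum_i(w_i+h_i)\geq2\sum_i|\Omega_i|^{\frac12}\geq\frac{2}{\sqrt{6\varepsilon}}.$$
By symmetry, assume that the widths contribute at least half. The variance of the number of points in $[0,t]\times[0,1]$, averaged over $t$, is $\frac16\sum_iw_i$. For some $t$ it thus has a value $V\gtrsim\varepsilon^{-1/2}$. If $V<1$, then $\varepsilon\gtrsim1$. Otherwise \eqref{first} gives $2N\varepsilon\geq\frac12\sqrt V\gtrsim\varepsilon^{-1/4}$, which is the claim.
\end{proof}

The argument also suggests what an optimal partition looks like. Most of the square should be covered by about $N^{4/5}$ squares, as large as the discrepancy permits. All the other cells must fit into the remaining area without increasing the order of the total perimeter, and that area must be extremely evenly distributed. We will take it to be a Cantor-type set.

\section{Tools for the general case}

\subsection{Systematic error and fluctuations.} The \emph{intensity} of a family of cells is the sum of the uniform probability measures on them. Let $\mu$ be the intensity of the whole partition and set
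$$ q_i(x)=\PP(X_i\in[0,x]),\qquad b(x)=\mu([0,x])-N|[0,x]|,\qquad V(x)=\sum_iq_i(x)(1-q_i(x)).$$
Then
\begin{equation}\label{bv}
N^2\El(\Omega)^2=\int_{[0,1]^d}\left(b(x)^2+V(x)\right)dx.
\end{equation}
For a finite signed measure $\nu$ on the cube we use the seminorm
$$ \disc(\nu)=\sup_x\left|\nu([0,x])-\nu([0,1]^d)\,|[0,x]|\right|.$$
A hyperplane $\{x_j=t\}$ \emph{cuts} a cell if it meets its interior.

\begin{lem}\label{upper}
If every hyperplane $\{x_j=t\}$ cuts at most $h$ cells, then
$$ N\El(\Omega)\lesssim\disc(\mu)+\sqrt h\qquad\mbox{and}\qquad N\Es(\Omega)\lesssim\disc(\mu)+\sqrt{h\log N}.$$
In any partition, such a hyperplane cuts at most $2N\delta+2\disc(\mu)$ cells of diameter at most $\delta$.
\end{lem}
\begin{proof}
For each $x$, at most $dh$ of the numbers $q_i(x)$ differ from $0$ and $1$. With \eqref{bv}, this gives the first bound. For the second, divide each coordinate axis into $N$ intervals of marginal $\mu$-mass $1$. By monotonicity, the supremum of $|\#(\mathcal{P}_\Omega\cap[0,x])-\mu([0,x])|$ exceeds the maximum over the $(N+1)^d$ grid points by at most $d$. By Hoeffding's inequality, this maximum has expectation $\lesssim\sqrt{h\log N}$. The cells in the last statement lie in a slab of width $2\delta$, and each contributes $1$ to its $\mu$-mass.
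\end{proof}

\subsection{Fluctuations from below.} Let $Q_0=[0,1/2]^d$. We call a cell \emph{relevant} if it meets $Q_0$, and we denote the sum of the diameters of the relevant cells by $W$. Part (3) below maximizes over independent slices, as in \cite[Section 6.4]{ps} and \cite{doerr}.

\begin{lem}\label{lower}
Every partition into convex cells has the following properties.
\begin{enumerate}
\item $\El(\Omega)\lesssim\Es(\Omega)$.
\item Every relevant cell has $\int q_i(1-q_i)\,dx\gtrsim\diam\Omega_i$. In particular, $N^2\El(\Omega)^2\gtrsim W$.
\item Let $\gamma=1/(4d)$. If a family of cells, each of diameter at most $N^{-\gamma}$, has total diameter $W_0\geq N^\gamma$, then $N^2\Es(\Omega)^2\gtrsim W_0\log N$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $|b(x)|\leq N\Es$, and \eqref{first} gives $\sqrt{V(x)}\leq\max\{1,4N\Es\}=4N\Es$. This proves (1).

Let $X,X'$ be independent and uniform in a convex body of width $w$ in the $j$-th coordinate. Shrinking the body by the factor $1/3$ towards a lowest and a highest point produces two subsets of probability $3^{-d}$ whose $j$-th coordinates differ by at least $w/3$. Therefore
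\begin{equation}\label{width}
\int\PP(X_j\leq t)\,\PP(X_j>t)\,dt=\EE(X_j'-X_j)_+\gtrsim w,
\end{equation}
where the subscript denotes the coordinate. If the body is $\Omega_i$, then
$$ \int q_i(1-q_i)\,dx=\EE\left|\{x\in[0,1]^d:X\leq x,\ X'\not\leq x\}\right|\geq\EE\Big[(X_j'-X_j)_+\prod_{l\neq j}(1-X_l)\Big].$$
For $p\in\Omega_i\cap Q_0$, the body $(p+\Omega_i)/2$ lies in $\Omega_i\cap[0,3/4]^d$ and contains both points with probability $4^{-d}$. Applying \eqref{width} to it, in the coordinate of largest width, proves (2).

For (3), choose a coordinate $j$ in which the widths of the given cells add up to at least $W_0/d$. Let $Z(t)$ be the centered number of their points with $j$-th coordinate at most $t$, and let $v(t)$ be its variance. Averaging over the other points and using $|b|\leq N\Es$ gives $\EE\sup_t|Z(t)|\leq2N\Es$. By \eqref{width}, $\int_0^1v\geq cW_0$ with $c\gtrsim1$. If $v(t)\geq W_0\log N$ somewhere, then \eqref{first} finishes the proof.

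Otherwise, the set $\{v\geq cW_0/2\}$ has measure at least $c/(2\log N)$. It thus contains at least $N^{\gamma/2}$ points at mutual distances greater than $N^{-\gamma}$. The corresponding hyperplanes cut disjoint subfamilies, so the values of $Z$ at these points are independent. The Berry--Esseen theorem has error $O(v(t)^{-1/2})=O(N^{-\gamma/2})$ at each of them and yields
$$ \PP\left(Z(t)\geq\sqrt{\tfrac\gamma2\,v(t)\log N}\right)\geq N^{-\frac\gamma3}.$$
One of these events occurs with probability at least $1/2$.
\end{proof}

\subsection{Systematic error from below.} Call a box $S$ \emph{poor} if $\mu(S)\leq2^{-d-1}N|S|$. Following Roth \cite{roth}, we detect poor boxes with Haar functions.

\begin{lem}\label{poor}
Poor boxes with disjoint interiors and volumes at least $v$ have total volume at most $2^{2d+1}\El(\Omega)/v$.
\end{lem}
\begin{proof}
Let $h_S$ be the product of the functions equal to $-1$ on the left half and $+1$ on the right half of each side of $S$. The function $\psi(y)=\int_{x\geq y}h_S(x)\,dx$ is a product of tent functions supported on $S$. It has maximum $2^{-d}|S|$ and integral $4^{-d}|S|^2$. If $S$ is poor, then
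$$ \int_S|b|\geq-\int bh_S=N\int\psi\,dx-\int\psi\,d\mu\geq2^{-2d-1}N|S|^2.$$
Sum over the boxes and use $\int|b|\leq N\El(\Omega)$.
\end{proof}

\subsection{Rounding.} The last tool is Beck's argument from \cite{beck81}.

\begin{lem}\label{round}
Let $Y\subset\RR^d$ consist of $M$ points, with $M$ sufficiently large. Let $a_y$, $y\in Y$, be real numbers and let $n$ be an integer with $\Delta=|n-\sum_ya_y|\leq M/2$. Then there are integers $n_y$ with $|n_y-a_y|\leq2$, $\sum_yn_y=n$ and
$$ \Big|\sum_{y\leq x}(n_y-a_y)\Big|\lesssim\Delta+(\log M)^{2d}\qquad\mbox{for all }x\in\RR^d.$$
\end{lem}
\begin{proof}
The Beck--Fiala theorem \cite{bf} states that if every element lies in at most $t$ sets of a set system, then real weights can be rounded up or down so that the sum over each set changes by at most $t$. Replace the coordinates of the points by their ranks and apply this to the dyadic boxes, for which $t\lesssim(\log M)^d$. Every set $\{y\leq x\}$ is a disjoint union of $\lesssim(\log M)^d$ dyadic boxes. Finally, correct the total by changing at most $\Delta+O((\log M)^{2d})$ distinct integers by one.
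\end{proof}

\section{Proof of the main statements: upper bound}

\subsection{Sparse, evenly distributed sets.} We need sets that are very small and yet have discrepancy $\lesssim k^{-d}$, with no logarithm. The construction is a version of jittered sampling that is linear over $\mathbb{F}_2$, followed by a random Cantor construction in the spirit of Salem \cite{salem}. The use of Walsh functions is standard for digital nets \cite{dp}.

\begin{lem}\label{cantor}
Let $k=2^\kappa$ and let $\kappa,J\geq1$ be integers. There are sets $[0,1]^d=A_0\supset A_1\supset\dots\supset A_J$ such that $A_r$ is a union of $M_r$ dyadic cubes of side $4^{-r}/k$, the numbers $M_r$ are nondecreasing, $M_r\leq2^rk^d$, and the uniform probability measure $\nu_r$ on $A_r$ satisfies
$$ \disc(\nu_r)\lesssim k^{-d}.$$
\end{lem}
\begin{proof}
Let $R=\kappa+2J$. Binary digits identify the dyadic cubes of side $2^{-R}$ with the vector space $G=(\mathbb{F}_2^R)^d$. Let $C_r$ be the subspace on which the first $\kappa+2r$ digits of each coordinate vanish. Its cosets are the dyadic cubes of side $4^{-r}/k$. Write $G=G'\oplus C_0$, where $G'$ uses only the first $\kappa$ digits and has $k^d$ elements. Choose a linear map $T:G'\to C_0$ and vectors $s_r\in C_r$, $0\leq r<J$, uniformly and independently, and put
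$$ H=\{g+Tg:g\in G'\}+\operatorname{span}(s_0,\dots,s_{J-1}),\qquad A_r=H+C_r.$$
Only $s_0,\dots,s_{r-1}$ can be nonzero modulo $C_r$, so $M_r\leq2^rk^d$. Each cube of $A_r$ meets $H$, so $M_{r+1}\geq M_r$.

The characters of $G$ are the Walsh functions $\chi_\xi$, $\xi\in G$. The \emph{shape} of $\xi$ is $\ell=(\ell_1,\dots,\ell_d)$, where $\ell_j$ is the position of the last nonzero digit in the $j$-th coordinate, or $0$ if there is none. Write $|\ell|=\sum_j\ell_j$. There are at most $2^{|\ell|}$ characters of shape $\ell$. Each satisfies $|\int_{[0,x]}\chi_\xi|\leq2^{-|\ell|}$, because for $\ell_j\geq1$ its $j$-th factor has mean zero on dyadic intervals of length $2^{1-\ell_j}$. The density of $\nu_r$ is the sum of the characters in $A_r^\perp\subset H^\perp$. Hence, for all $r$,
$$ \disc(\nu_r)\leq k^{-d}\sum_{\ell\neq0}Z_\ell,\qquad\mbox{where}\quad Z_\ell=k^d\,2^{-|\ell|}\,\#\{\xi\in H^\perp\mbox{ of shape }\ell\}.$$

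Let $\xi\neq0$ have shape $\ell$ and put $e=\max_j\ell_j-\kappa$. If $e\leq0$, then $\xi$ does not annihilate the graph of $T$, so $Z_\ell=0$. If $e\geq1$, then $\xi$ annihilates that graph with probability $k^{-d}$. Independently, it annihilates each $s_r$ with $2r<e$ with probability $1/2$. Therefore
$$ \EE Z_\ell\leq2^{-\frac e2}\qquad\mbox{and}\qquad\PP(Z_\ell\neq0)\leq\min\{1,2^{|\ell|-d\kappa}\}\leq2^{\frac{|\ell|-d\kappa}{4d}}.$$
Put $u_j=\kappa+e-\ell_j\geq0$, so that $|\ell|-d\kappa=de-|u|$. The Cauchy--Schwarz inequality gives
$$ \sum_{\ell\neq0}\EE\sqrt{Z_\ell}\leq\sum_{e\geq1}\ \sum_{u_1,\dots,u_d\geq0}2^{-\frac e8}\,2^{-\frac{|u|}{8d}}\lesssim1.$$
For some outcome we thus have $\sum_\ell Z_\ell\leq(\sum_\ell\sqrt{Z_\ell})^2\lesssim1$.
\end{proof}

\subsection{The partition.} From now on, $\lambda=\log N$ when we treat $\Es$ and $\lambda=1$ when we treat $\El$.

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{trade}]
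A cube can be cut into any number $n$ of boxes of equal volume whose side lengths differ by a factor of at most $3$: split the longest side in the ratio $\lfloor n/2\rfloor:\lceil n/2\rceil$ and iterate. If $\theta>1/2$, we apply this to $[0,1]^d$. Then $\disc(\mu)=0$, and Lemma \ref{upper} applies with $h\lesssim N^{1-1/d}$.

Let $\theta\leq1/2$. Choose a power of two $k\sim(N^2/\lambda)^{1/(3d-1)}$, so that
$$ B:=\frac{N}{k^d}\sim\sqrt{\lambda k^{d-1}}\lesssim k^{d-1}.$$
Let $J$ be maximal with $2^J\leq cB$, where $c=c(d)>0$ is small. Take the sets of Lemma \ref{cantor} and let $s\leq J$ be maximal with $|A_s|\geq2\theta$. For $1\leq r\leq s$, cut $A_{r-1}\setminus A_r$ into dyadic cubes of side $4^{-r}/k$, which we call \emph{outer cells}. There are at most $4^d2^Jk^d\leq N/2$ of them, so $N'\geq N/2$ cells remain to be placed in $A_s$.

Let $Y$ be the set of lower corners of the $M_s\geq k^d$ cubes of $A_s$. Apply Lemma \ref{round} with $n=N'$ and $a_y=N'/M_s\geq1/(2c)$. Cut the cube at $y$ into $n_y$ boxes as above, the \emph{inner cells}. Their volumes lie between $|A_s|/(2N)$ and $4|A_s|/N$. The outer cells are larger, so all cells have volume at least $\theta/N$.

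If $s<J$, then $|A_s|\leq4^d|A_{s+1}|\lesssim\theta$. If $s=J$, then the cubes of $A_s$ have side $4^{-J}/k\lesssim k^{-d}$. In both cases, the inner cells have diameter at most
$$ \delta\lesssim(\theta/N)^{\frac1d}+k^{-d}.$$

The outer cells of level $r$ have intensity $4^dM_{r-1}\nu_{r-1}-M_r\nu_r$, whose discrepancy is $\lesssim2^r$. The intensity of the inner cells is $N'\nu_s$ plus an average of translates of $\sum_y(n_y-a_y)\delta_y$. Consequently,
$$ \disc(\mu)\lesssim2^J+Nk^{-d}+(\log N)^{2d}\lesssim B.$$
The outer cells of level $r$ cut by a given hyperplane lie in a slab of width $4^{-r}/k$. Their number is at most $4^dM_{r-1}$ times the $\nu_{r-1}$-mass of this slab, which is $\lesssim2^{-r}k^{d-1}+2^r$ in total. We sum over $r$ and use the last part of Lemma \ref{upper} for the inner cells to obtain
$$ h\lesssim k^{d-1}+N\delta+B\lesssim k^{d-1}+\theta^{\frac1d}N^{1-\frac1d}.$$
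Lemma \ref{upper} now bounds the discrepancy in question by a constant times
$$ \frac{B+\sqrt{\lambda h}}{N}\lesssim\left(\frac{\sqrt\lambda}{N}\right)^{\frac{2d}{3d-1}}+\frac{\theta^{\frac1{2d}}\sqrt\lambda}{N^{\frac12+\frac1{2d}}}.$$

It remains to obtain cubes when $\theta=0$, in which case $s=J$. Subdividing a cube into $a^d$ cubes increases the number of pieces by $a^d-1$, and these increments are coprime for $a=2$ and $a=2^d-1$. A cube can therefore be cut into any sufficiently large number of cubes. For small $c$, we may thus cut the cube at $y$ into $n_y$ cubes instead. This moves mass only within cubes of side $\lesssim k^{-d}$. It changes each $\mu([0,x])$ by at most the mass of $d$ slabs of that width, which is $\lesssim B$, and the estimates above are unaffected.
\end{proof}

\section{Proof of the main statements: lower bound}

\subsection{The relevant scale.}\label{setup} This subsection applies to all convex partitions. Put
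$$ \varepsilon=\max\left\{\El(\Omega),\frac{(\log N)^2}{N}\right\}\quad\mbox{if }\lambda=1,\qquad\varepsilon=\max\left\{\El(\Omega),\Es(\Omega),\frac{(\log N)^2}{N}\right\}\quad\mbox{if }\lambda=\log N.$$
All lower bounds claimed in Section 1 are of larger order than $(\log N)^2/N$ and of smaller order than $N^{-1/2-1/(4d)}$. By Lemma \ref{lower}(1), it suffices to prove them for $\varepsilon$, and we may assume $\varepsilon\leq N^{-1/2-1/(4d)}$.

Let $k$ be the largest even integer with $k^{-d}\geq2^{3d+2}\varepsilon$. Then $k\sim\varepsilon^{-1/d}$ and $k\geq N^{1/(2d)}$. By Lemma \ref{poor}, poor boxes of volume at least $k^{-d}$ with disjoint interiors have total volume at most $|Q_0|/2$. In particular, at least half of the grid cubes $S\subset Q_0$ of side $1/k$ satisfy
\begin{equation}\label{rich}
\mu(S)>2^{-d-1}Nk^{-d}\geq(\log N)^2,
\end{equation}
and there are at least $\mu(Q_0)\gtrsim N$ relevant cells.

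A relevant cell is \emph{long} if its diameter exceeds $k^{-1/2}$ and \emph{short} otherwise. There are at most $W\sqrt k$ long cells. Let $W_0$ be the total diameter of the short ones. Lemma \ref{lower} gives
\begin{equation}\label{two}
N^2\varepsilon^2\gtrsim W,\qquad\mbox{and}\qquad N^2\varepsilon^2\gtrsim\lambda W_0\quad\mbox{if }W_0\geq\sqrt k.
\end{equation}
Suppose we know the implication
\begin{equation}\label{goal}
W\leq k^{d-1}\log N\quad\Longrightarrow\quad W_0\gtrsim k^{d-1}.
\end{equation}
Whether or not its hypothesis holds, \eqref{two} then yields
\begin{equation}\label{done}
N^2\varepsilon^2\gtrsim\lambda k^{d-1},\qquad\mbox{that is,}\qquad\varepsilon\gtrsim\left(\frac{\sqrt\lambda}{N}\right)^{\frac{2d}{3d-1}}.
\end{equation}

\subsection{Boxes.}
\begin{proof}[Proof of the lower bounds in Theorems \ref{main} and \ref{trade}]
A cell has $\mu$-mass $1$, so a box cell of volume at least $k^{-d}$ is poor. The relevant cells of volume less than $k^{-d}$ therefore have total volume at least $|Q_0|/2$. If $W\leq k^{d-1}\log N$, the long ones among them have total volume at most $k^{-1/2}\log N=o(1)$. Each of the others satisfies
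$$ \diam\Omega_i\geq|\Omega_i|^{\frac1d}\geq k^{d-1}|\Omega_i|.$$
Summing proves \eqref{goal} and hence \eqref{done}.

Suppose in addition that all volumes are at least $\theta/N$. The number of long cells is $\lesssim N^2\varepsilon^{2-1/(2d)}=o(N)$ by \eqref{two} and our upper bound on $\varepsilon$. There are thus $\gtrsim N$ short cells, and $W_0\gtrsim N(\theta/N)^{1/d}$. Finally, $N^2\varepsilon^2\gtrsim\lambda W_0$ follows from \eqref{two} if $W_0\geq\sqrt k$ and from \eqref{done} otherwise. This gives the term involving $\theta$.
\end{proof}

\section{Remarks and comments}

\subsection{The exponents.} Table 1 lists the exponents $\alpha$ in $\Es=N^{-\alpha+o(1)}$. For convex cells the optimal exponent is not monotone in $d$: it is smaller for $d=3$ than for $d=2$, and larger for $d=7$ than for either.

\begin{table}[h!]
\begin{tabular}{|l|ccccccc|}
\hline
$d$ & 2&3&4&5&7&15&$\to\infty$\\
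\hline
Jittered sampling & 3/4&2/3&5/8&3/5&4/7&8/15&1/2\\
Best boxes & 4/5&3/4&8/11&5/7&7/10&15/22&2/3\\
Best convex cells, at least & 4/5&3/4&8/11&10/13&14/17&15/17&1\\
Best convex cells, at most & 4/5&3/4&4/5&5/6&7/8&15/16&1\\
\hline
\end{tabular}
\\[6pt]
\caption{Exponents of the expected star discrepancy.}
\end{table}

\subsection{The systematic error is necessary.} Throughout, every point has weight $1/N$. Giving $X_i$ the weight $|\Omega_i|$ removes the systematic error, but it also removes the gain. The relevant cells have total volume at least $2^{-d}$, so Lemma \ref{lower}(2) and H\"older's inequality show that the integrated variance of the weighted sample is
$$ \sum_i|\Omega_i|^2\int q_i(1-q_i)\,dx\gtrsim\sum_{\Omega_i\ \mathrm{relevant}}|\Omega_i|^{2+\frac1d}\gtrsim N^{-1-\frac1d}.$$
This is the order for jittered sampling.

\subsection{Arbitrary cells.} Without convexity, one can place $N-1$ tiny cubes at all but one of the points of any given $N$-point set and use the rest of $[0,1]^d$ as the last cell. The infimum of $\Es$ then differs from the smallest star discrepancy of $N$ points by at most $1/N$. Our lower bounds measure the cost of having to fill that remaining space with boxes or convex sets.

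\section{Proof of Theorem \ref{convex}}

\subsection{Small cells are everywhere.} The cells of a partition are polytopes, since each is cut out of the cube by hyperplanes separating it from the others. We keep the notation of Section \ref{setup}. For $d=2$ we will prove \eqref{goal}, which together with Theorem \ref{main} gives part (1). For $d\geq3$ we will prove $W\gtrsim k^2$. By \eqref{two}, this gives $N^2\varepsilon^2\gtrsim\varepsilon^{-2/d}$, the lower bound in part (2).

For both purposes we may assume $W\leq k^{d-1}\log N$. Then at most $k^d\log N$ relevant cells have diameter greater than $1/k$. By \eqref{rich}, at most $k^d/\log N$ of the cubes appearing there meet only such cells. After discarding cubes near $\partial Q_0$ and thinning out the rest, we obtain a family $\mathcal{S}$ of $\gtrsim k^d$ cells inside $Q_0$, each of diameter at most $1/k$, whose distances in the maximum norm from each other and from $\partial Q_0$ exceed $4d/k$.

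We will use the following consequence of Euler's formula twice: if all $\tau$ vertices on one side of a simple planar bipartite graph have degree at least $3$ and the other side has $n$ vertices, then $3\tau\leq2(\tau+n)$, so $\tau\leq2n$.

\subsection{The lower bound in the plane.} Choose an interior point $p$ in each cell of $\mathcal{S}$. Let $U_p$ be the component containing $p$ of the plane with the long cells removed. Consider the circles around $p$ with radii in $(1/k,2/k)$.

If $U_p$ misses one of these circles, it is a polygonal region inside that circle, and different such points $p$ give different regions. A long cell subtends an angle less than $\pi$ at $p$, so $U_p$ shares boundary segments with at least three long cells. The adjacency graph between these regions and the long cells is planar. This case therefore occurs for at most $2W\sqrt k=o(k^2)$ points.

For each of the remaining $\gtrsim k^2$ points, every circle meets a short cell. It is not contained in that cell, which would otherwise contain $p$ and have diameter greater than $1/k$. Thus every circle meets the boundary of a short cell, and these boundaries have length at least $1/k$ within distance $2/k$ of $p$. The discs are disjoint, and the perimeter of a convex set is at most $\pi$ times its diameter. Hence $W_0\gtrsim k$, which is \eqref{goal}. \qed

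\subsection{The lower bound in higher dimensions.} Let $\mathcal{T}$ be the set of \emph{triple points}, those lying in at least three cells. It is a finite union of polytopes. A point of the open cube that lies on a face of codimension at least $2$ of a cell is a triple point: that cell has density less than $1/2$ there, and every other cell has density at most $1/2$.

\begin{lem}\label{connected}
If $d\geq3$, every component of $\mathcal{T}$ meets the boundary of the cube.
\end{lem}
\begin{proof}
Suppose that $\RR^d$ is partitioned into at least three convex polyhedral cones with apex $0$. We claim that every half-space $\{v:\langle u,v\rangle\geq0\}$ contains a nonzero triple point. Assume not. The cones meeting the hyperplane $E=\{\langle u,v\rangle=1\}$ partition it into polyhedra without faces of codimension $2$. These are parallel slabs and half-spaces, or $E$ itself. The corresponding cones contain a common subspace $U\subset u^\perp$ of dimension $d-2\geq1$, so there are at most two of them.

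If there are two, then both are half-spaces, since otherwise $U$ would be a face of codimension $2$. This leaves no room for a third cone. If there is one, it is the half-space $\{\langle u,v\rangle\geq0\}$. The other cones then cover the unit sphere of $u^\perp$ by disjoint closed sets. This sphere is connected, so one cone contains $u^\perp$ and is the opposite half-space. Again there is no third cone, and the claim follows.

Now suppose that a component of $\mathcal{T}$ avoids the boundary, and let $x$ be its point of largest Euclidean norm. Apply the claim to the tangent cones at $x$, with $u=x$. It gives a segment in $\mathcal{T}$ starting at $x$ along which the norm increases, a contradiction.
\end{proof}

For $I\subset\{1,\dots,d\}$, let $\pi_I$ be the projection onto the coordinates in $I$. The space $\RR^0$ has measure $1$.

\begin{lem}\label{shadow}
Let $d\geq2$, $p\in\mathcal{T}$ and $r>0$. If $K=p+[-(d-2)r,(d-2)r]^d$ lies in the open cube, then
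$$ \sum_{\#I=d-2}|\pi_I(\mathcal{T}\cap K)|\geq r^{d-2}.$$
\end{lem}
\begin{proof}
This is trivial for $d=2$. For $d\geq3$, Lemma \ref{connected} gives a path in $\mathcal{T}$ from $p$ to the boundary. Stop it when it reaches the boundary of $p+[-r,r]^d$. Some coordinate $x_j$ sweeps out an interval of length $r$ along this path. For all but finitely many $t$ in the interval, the hyperplane $\{x_j=t\}$ contains no vertex of a cell. The nonempty sections then form a partition of a $(d-1)$-cube, with a triple point on the path. Apply the induction hypothesis at that point and integrate over $t$.
\end{proof}

Apply Lemma \ref{shadow} with $r=1/k$ to one vertex of each cell in $\mathcal{S}$. The resulting cubes $K$ are disjoint and lie in $Q_0$, so
$$ \sum_{\#I=d-2}\int\#\left(\mathcal{T}\cap Q_0\cap\pi_I^{-1}(t)\right)dt\gtrsim k^dk^{2-d}=k^2.$$
For almost every $t$, the cells meeting the plane $\pi_I^{-1}(t)$ do so in polygons with nonempty disjoint interiors. Joining an interior point of each polygon to the triple points on its boundary gives a planar graph. The integrand is therefore at most twice the number of relevant cells meeting the plane. It follows that
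$$ k^2\lesssim\sum_{\#I=d-2}\ \sum_{\Omega_i\ \mathrm{relevant}}|\pi_I(\Omega_i)|\lesssim\sum_{\Omega_i\ \mathrm{relevant}}(\diam\Omega_i)^{d-2}\lesssim W.$$
This proves the lower bound in part (2). The middle inequality there is Lemma \ref{lower}(1).

\subsection{Few cells enclosing many holes.} It remains to prove the upper bound for $d\geq3$. We will enclose a tiny hole at each of $\sim k^d$ evenly distributed points using only $\lesssim k^L$ large cells, and then put all other cells into the holes. Note that $L\geq2$ and $L(L-1)\leq2^L\leq2d$.

Let $\beta_1,\dots,\beta_d$ be the conjugates of an algebraic integer $\beta$ of degree $d$, all of them real and positive. The matrix $A=(\beta_i^{j-1})_{j,i}$ is a Vandermonde matrix with distinct positive nodes, so all its minors are nonzero. The lattice $\Gamma=A^{-1}\ZZ^d$ consists of the vectors of conjugates of the dual module of $\ZZ[\beta]$. It is therefore \emph{admissible}: $|x_1\cdots x_d|$ is bounded away from zero on $\Gamma\setminus\{0\}$. A theorem of Skriganov \cite{skr} states that for every admissible lattice and every box $S$,
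$$ \left|\#(\Gamma\cap S)-\frac{|S|}{\det\Gamma}\right|\leq C_\Gamma\,(\log(2+|S|))^{d-1}.$$
We now put $k=cN^{2/(2d+L)}$, with a small constant $c=c(d)$ to be fixed later, and
$$ Y=k^{-1}\Gamma\cap(0,1)^d,\qquad M=\#Y\sim k^d,\qquad\Lambda=(\log N)^{d-1}.$$
Then $\disc(\sum_{y\in Y}\delta_y)\lesssim\Lambda$.

We work in the coordinates $u=kAx$, in which the points of $Y$ are integral. Choose an integer $m\sim k$ with $|u_j|\leq m-2$ on the cube. Arrange the indices in a binary tree in which $j$ has children $2j$ and $2j+1$. For small $\eta>0$, define convex functions by $F_j=0$ for $j>d$ and
$$ F_j(u)=\max_{a\in\ZZ,\ |a|\leq m}\left(au_j-\frac{a(a-1)}2+\eta\,F_{2j+(a\bmod2)}(u)\right)\qquad\mbox{for }j\leq d.$$
The function $F_j$ depends only on the coordinates in the subtree rooted at $j$. Expanding the recursion writes $F_1$ as a maximum of distinct affine functions. There is one for each way of choosing an integer $a_j$ at the successive indices $j\leq d$ of a path from the root, where the parity of $a_j$ selects the next index. A path has at most $L$ such indices, so there are $\lesssim k^L$ affine functions. To each we associate the \emph{prism}
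$$ \{u:a_j-1\leq u_j\leq a_j\mbox{ for all }j\leq d\mbox{ on its path}\}.$$
At any interior point of the prism, its function is the unique largest one once $\eta$ is small enough. For $d=3$, the prisms are layers of rods in alternating directions. Related layered configurations are known to have Voronoi diagrams with many vertices \cite{erickson}.

\begin{lem}\label{vertex}
Let $z\in\ZZ^d$ with $|z_j|\leq m-2$. For small $\eta$, there is a point $u^z$, tending to $z$ as $\eta\to0$, at which the subdifferential of $F_1$ has nonempty interior. Every affine function attaining the maximum at $u^z$ has a prism containing $z$.
\end{lem}
\begin{proof}
We choose the coordinates in the order $j=d,\dots,1$, in such a way that $\partial F_j$ has full dimension in the coordinates of the subtree at $j$. Suppose this has been done for the children of $j$. The terms $a=z_j$ and $a=z_j+1$ in the definition of $F_j$ use different children, say $j'$ and $j''$. They are equal when
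$$ u_j=z_j+\eta\,(F_{j'}(u)-F_{j''}(u)),$$
and the right-hand side is already determined. For small $\eta$, all other terms are strictly smaller. Hence $\partial F_j$ is the convex hull of $z_je_j+\eta\,\partial F_{j'}$ and $(z_j+1)e_j+\eta\,\partial F_{j''}$. The directions of its affine hull include all coordinates of both subtrees, and therefore also $e_j$. Only the values $z_j$ and $z_j+1$ occur at index $j$, which proves the last statement.
\end{proof}

Keep only those affine functions whose prism contains a point of $Y$. Let $n\lesssim k^L$ be their number and $F$ their maximum. For $y\in Y$ and $z=kAy$, choose $p_z$ in the interior of $\partial F(u^z)=\partial F_1(u^z)$ and put
$$ G_y(u)=F(u^z)+\langle p_z,u-u^z\rangle+\tau,\qquad\tau>0.$$
The \emph{hole} $\{G_y\geq F\}$ is a convex neighborhood of $u^z$ that shrinks to $u^z$ as $\tau\to0$. Divide the cube according to which of the $n+M$ affine functions is largest. This produces convex cells.

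We choose first $\eta$ and then $\tau$ very small. In the original coordinates, the holes are then disjoint, lie in the open cube, and are within distance $1/N$ of their points $y$. Each of the $n$ other cells, the \emph{large cells}, has at least half the volume of the part of its prism inside the cube.

\subsection{The large cells.} The large cells have fluctuations of size roughly $\sqrt n$, but their intensity could cause a systematic error of size $n$. We will cancel it by adjusting the number of cells in each hole. This requires a bound on its density.

\begin{lem}\label{density}
After omitting $\lesssim k^{L/2}$ of the large cells, the intensity of the others has a density $g$ with $\|g\|_{L^2}^2\lesssim k^{d+L}$.
\end{lem}
\begin{proof}
Assign to each large cell a point $y\in Y$ in its prism. Each point is used at most $2^L$ times. Let $\rho=\rho(y)$ be the $L$-th largest of the numbers $\min\{y_i,1-y_i\}$. We claim that the cell has volume $\gtrsim\min\{\rho,1/k\}^d$.

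Let $I$ be the set of indices of the $L$ largest of those numbers, and let $I'$ be a set of $L$ indices containing the path of the prism. The minor of $A$ with rows $I'$ and columns $I$ is nonzero. Hence the quantities $x_i-y_i$ for $i\notin I$ and $(A(x-y))_j$ for $j\in I'$ form a system of coordinates. Let each range over an interval with endpoint $0$ and length a small multiple of $\min\{\rho,1/k\}$. We direct the intervals of the first kind towards the center of the cube and those of the second kind into the prism. Then $|x_i-y_i|\leq\rho$ for $i\in I$, so $x$ lies in both the cube and the prism. This proves the claim.

The points with $\rho(y)\leq t$ lie in boundedly many boxes of volume $t^{d-L+1}$, so there are $\lesssim k^dt^{d-L+1}+\Lambda$ of them. Define $t_0\leq1/k$ by $k^dt_0^{d-L+1}=k^{L/2}$, and omit the cells with $\rho(y)<t_0$. Summing over dyadic values of $t$ gives
$$ \|g\|_{L^2}^2=\sum_{\mathrm{remaining\ large\ cells}}\frac1{|\Omega_i|}\lesssim nk^d+\sum_{t_0\leq t\leq2/k}k^dt^{d-L+1}\,t^{-d}\lesssim k^{d+L}+k^dt_0^{1-L}.$$
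Finally, $t_0^{1-L}\leq k^L$ is equivalent to $(L-1)(d-L/2)\leq L(d-L+1)$, which is $L(L-1)\leq2d$.
\end{proof}

The next lemma transfers $g$ to the points of $Y$. Its first step, applying a quadrature bound to $f^2$, is familiar from sampling discretization \cite{tem}.

\begin{lem}\label{compensate}
For every $g\in L^2([0,1]^d)$ there are real numbers $w_y$, $y\in Y$, with $\sum_yw_y^2\leq\|g\|_{L^2}^2/M$ and
$$ \sup_x\Big|\int_{[0,x]}g-\sum_{y\leq x}w_y\Big|\lesssim\|g\|_{L^2}\sqrt{\frac\Lambda M}.$$
\end{lem}
\begin{proof}
Let $\mathcal{F}$ be the convex hull of the functions $\pm1_{[0,x]}$. Intersections of anchored boxes are anchored boxes, so $f\in\mathcal{F}$ implies $f^2\in\mathcal{F}$. Thus $\int f^2\leq M^{-1}\sum_yf(y)^2+C\Lambda/M$, and
$$ \int fg\leq\frac{\|g\|_{L^2}}{\sqrt M}\Big(\sum_yf(y)^2\Big)^{\frac12}+\|g\|_{L^2}\sqrt{\frac{C\Lambda}{M}}.$$
With $w$ ranging over the Euclidean ball of radius $\|g\|_{L^2}/\sqrt M$, this says that
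$$ \sup_{f\in\mathcal{F}}\min_w\Big(\int fg-\sum_yw_yf(y)\Big)\leq\|g\|_{L^2}\sqrt{\frac{C\Lambda}{M}}.$$
The expression is affine in each variable and the ball is compact, so the minimax theorem allows us to interchange the supremum and the minimum.
\end{proof}

\subsection{Conclusion.} Apply Lemma \ref{compensate} to the density from Lemma \ref{density}. The error is $\lesssim k^{L/2}\sqrt\Lambda$, and $|w_y|\lesssim k^{L/2}$ with a constant independent of $c$. Since $N/M\sim c^{-d-L/2}k^{L/2}$, we can now fix $c$ so that $|w_y|\leq N/(2M)$.

The numbers $a_y=N/M-w_y$ add up to $N-n+O(k^{L/2}\sqrt\Lambda)$. Lemma \ref{round} rounds them to integers $1\leq n_y\lesssim k^{L/2}$ with sum $N-n$. We cut the hole at $y$ into $n_y$ convex cells by parallel hyperplanes and obtain a partition into exactly $N$ cells. By the choice of the $n_y$, uniformly in $x$,
$$ \int_{[0,x]}g+\sum_{y\leq x}n_y=\frac NM\,\#(Y\cap[0,x])+O(k^{L/2}\sqrt\Lambda)=N|[0,x]|+O(k^{L/2}\Lambda).$$
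The left-hand side differs from $\mu([0,x])$ for two reasons. The omitted large cells contribute $O(k^{L/2})$. The holes at the $O(\Lambda)$ points of $Y$ within distance $1/N$ of a hyperplane bounding $[0,x]$ contribute $O(k^{L/2}\Lambda)$. Hence $\disc(\mu)\lesssim k^{L/2}\Lambda$.

All cells other than the large ones have diameter at most $2/N$. Lemma \ref{upper} therefore applies with $h\lesssim n+\disc(\mu)\lesssim k^L$ and gives
$$ \Es(\Omega)\lesssim\frac{k^{L/2}\Lambda}{N}\sim(\log N)^{d-1}N^{-\frac{2d}{2d+L}}.$$
This completes the proof of Theorem \ref{convex}. \qed

\end{document}
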